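\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Split equality without continuity]
{The Split Equality Fixed-Point Problem without Continuity and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mohammed and Kilicman solve the split equality fixed-point problem (SEFPP) for
quasi-pseudocontractive mappings with a known Lipschitz constant, and obtain strong
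convergence under semi-compactness. We treat mappings that need not be continuous at all.
First, under a convexified demiclosedness condition, which is the usual one for Lipschitz
mappings, a recursion with prescribed coefficients and one evaluation of each mapping per
step converges strongly to the nearest solution, even with noisy evaluations. Second, for
arbitrary quasi-pseudocontractive mappings, a projection method converges strongly to a
generalized solution. This is the nearest true solution under a mild condition, and without
some such condition no deterministic algorithm finds true solutions. Third, the method
reaches accuracy $(\delta,\eps)$ with $O(\delta^{-2}\eps^{-2})$ evaluations, and this is
optimal even among randomized algorithms. Neither method uses operator norms or compactness.
\end{abstract}
\maketitle

\section{Introduction}
Throughout, $H,H_1,H_2,H_3$ are real Hilbert spaces and $D_j:H_j\to H_3$, $j=1,2$, are
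bounded linear operators. We write $B(x,\delta)$ for a closed ball, $P_K$ for the metric
projection onto a closed convex set $K$, and $\rightharpoonup$ and $\to$ for weak and norm
convergence.

Let $T:H\to H$ have a nonempty set $\Fix(T)$ of fixed points, and consider the inequality
$\|Tx-p\|^2\le\|x-p\|^2+\beta\|x-Tx\|^2$, or equivalently
\begin{equation}\label{qp}
\ip{x-Tx}{x-p}\ge\tfrac{1-\beta}{2}\|x-Tx\|^2,\qquad x\in H,\ p\in\Fix(T).
\end{equation}
The mapping is \emph{demicontractive} if \eqref{qp} holds with some $\beta<1$, and
\emph{quasi-pseudocontractive} if it holds with $\beta=1$. It is \emph{pseudocontractive}
if $I-T$ is monotone.

\begin{remark}
For $\beta<1$, inequality \eqref{qp} separates a non-fixed point $x$ strictly from
$\Fix(T)$. For $\beta=1$ it does not, and the Mann iteration can fail even for Lipschitz
mappings \cite{CM}. The usual remedy, due to Ishikawa \cite{Ish}, compares the values of $T$
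at two nearby points. This is where continuity enters the theory.
\end{remark}

The split feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for
\begin{equation}\label{sfp}
x\in K_1\quad\text{with}\quad D_1x\in K_2,
\end{equation}
where $K_1,K_2$ are closed and convex. Its standard solver is Byrne's CQ algorithm
\cite{By}. The split equality problem \cite{Mo,MA} asks instead for $x\in K_1$ and
$y\in K_2$ with $D_1x=D_2y$. When the sets are fixed-point sets of mappings
$T_j:H_j\to H_j$, one obtains the SEFPP, whose solution set is
\begin{equation}\label{sefpp}
\Gamma=\{(x,y)\in\Fix(T_1)\times\Fix(T_2):\ D_1x=D_2y\}.
\end{equation}

Chang, Wang and Qin \cite{CWQ} treated $L$-Lipschitz quasi-pseudocontractive mappings, with
$I-T_j$ demiclosed at zero, through the operators
\[
U_j=(1-\eta)I+\eta T_j\big((1-\zeta)I+\zeta T_j\big),\qquad
0<\eta<\zeta<\frac1{1+\sqrt{1+L^2}}.
\]
For the same class, Mohammed and Kilicman \cite{MK} studied the iteration
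\begin{equation}\label{mk}
\left\{\begin{array}{l}
v_n=(1-\tau_n)x_n+\tau_nU_1x_n+\tau_nD_1^*(D_2y_n-D_1x_n),\\
x_{n+1}=(1-\alpha_n)v_n+\alpha_nU_1v_n,\\[1mm]
w_n=(1-\tau_n)y_n+\tau_nU_2y_n+\tau_nD_2^*(D_1x_n-D_2y_n),\\
y_{n+1}=(1-\alpha_n)w_n+\alpha_nU_2w_n,
\end{array}\right.
\end{equation}
with $0<a<\alpha_n<1$, $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$. These steps are fixed
in advance and do not depend on $\|D_j\|$. Theorem 3.2 of \cite{MK} asserts weak convergence,
and strong convergence for semi-compact mappings. That paper closes by asking for the removal
of semi-compactness.

For Lipschitz mappings, other strongly convergent schemes are known \cite{BZ,JI}. The
shrinking projection method \cite{TTK} dispenses with demiclosedness for quasi-nonexpansive
mappings, as Bauschke, Chen and Wang showed \cite{BCW}. Combined with a line search, it also
solves nonmonotone, non-Lipschitz equilibrium problems \cite{DHF}, but a line search relies on
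continuity. Noisy evaluations are allowed in \cite{HIMM}, for Lipschitz operators in finite
dimensions. The results for discontinuous operators that we know of need more structure.
Bruck's iteration \cite{Br} requires monotonicity. Konnov's combined relaxation methods
\cite{Ko}, which already form convex combinations of operator values at nearby points, treat
upper semicontinuous set-valued operators in finite dimensions. The recent method of
\cite{SFJ} is also finite-dimensional and uses resolvents.

We solve the SEFPP in Hilbert spaces with no continuity assumption.
\begin{enumerate}
\item[(i)] Theorem \ref{T1} keeps the step sizes $\tau_n$ of \cite{MK}. It replaces Lipschitz
continuity by linear growth, needs no constant of the problem, uses one evaluation of each
$T_j$ per step instead of four, tolerates noise, and gives strong convergence without
semi-compactness. Its closedness hypothesis is exactly that of \cite{MK} when the mappings are
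Lipschitz.
\item[(ii)] Theorem \ref{T2} assumes no continuity, growth, demiclosedness or compactness.
It always gives strong convergence to a generalized solution, which is the nearest true
solution for a wide class of mappings.
\item[(iii)] Theorems \ref{T3} and \ref{T4} determine the number of evaluations needed, up to
an absolute constant. Theorem \ref{T5} shows that generalized solutions cannot be avoided.
\end{enumerate}
The iteration has to be changed: \eqref{mk} can fail as soon as Lipschitz continuity is
weakened to H\"older continuity (Example \ref{E1}).

Several tools are borrowed. The auxiliary variable in Theorem \ref{T1} is that of the Heavy
Anchor dynamics of Gadjov and Pavel \cite{GP}, and the vanishing anchor goes back to
\cite{Ha,Br}. Theorem \ref{T2} combines shrinking projections \cite{TTK,BCW} with normalized
steps as in Shor's subgradient method \cite{Sh}. Our approximate fixed points are modelled on
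Goldstein stationarity \cite{Go,ZL} and on the Krasovskii regularization of a discontinuous
vector field \cite{Hj}. The lower bound uses the chain technique of \cite{NY,CDHS}; chains
with two levels appear in \cite{LP} for weakly convex minimization.

Section 2 collects definitions and lemmas, and Section 3 proves the main results. Sections 4
and 5 contain applications and examples.

\section{Preliminaries}
Let $T:H\to H$ be any mapping. Recall that $I-T$ is \emph{demiclosed at zero} if
$x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$. If this is required only when
$x_k\to x$, then $T$ is \emph{fixed-point closed}. The mapping is \emph{demicontinuous} if
$x_k\to x$ implies $Tx_k\rightharpoonup Tx$, and \emph{semi-compact} if every bounded sequence
with $x_k-Tx_k\to0$ has a norm convergent subsequence. Put
\[
M(T)=\{p\in H:\ \ip{x-Tx}{x-p}\ge0\ \text{for all }x\in H\}.
\]
This set is closed and convex, and $T$ is quasi-pseudocontractive exactly when
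$\emptyset\ne\Fix(T)\subseteq M(T)$. Let $N_T(x)=(x-Tx)/\|x-Tx\|$ if $Tx\ne x$, and
$N_T(x)=0$ otherwise.

\begin{definition}
A point $x$ is a \emph{$(\delta,\eps)$-fixed point} of $T$ if $\conv N_T(B(x,\delta))$
contains a vector of norm at most $\eps$. It is a \emph{generalized fixed point} if this holds
for all $\delta,\eps>0$. The set $\Fix^*(T)$ of these points contains $\Fix(T)$. We call $T$
\emph{regular} if $\Fix^*(T)=\Fix(T)$.
\end{definition}

\begin{definition}
The mapping $I-T$ is \emph{convexly demiclosed at zero} if $Tx=x$ whenever
$x_k\rightharpoonup x$, $0\le\delta_k\to0$, and some vectors
$f_k\in\conv\,(I-T)(B(x_k,\delta_k))$ tend to $0$ in norm.
\end{definition}

\begin{remark}\label{R}
Write $F=I-T$.
\begin{enumerate}
\item[a.] If there are $e\in H$ and $c>0$ with $\ip{N_T(v)}{e}\ge c$ for all $v$ near $x$,
then $x\notin\Fix^*(T)$. The same conclusion holds if $\ip{N_T(v)}{v-p}\ge c$ for some $p$ and
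all $v$ near $x$: take $e=x-p$ and halve $c$.
\item[b.] If $x$ is a $(\delta,\eps)$-fixed point and $\|F\|\le b$ on $B(x,\delta)$, then
$\conv F(B(x,\delta))$ contains a vector of norm at most $b\eps$. This is clear if the ball
contains a fixed point. Otherwise, divide $\sum\lambda_iFv_i/\|Fv_i\|$ by
$\sum\lambda_i/\|Fv_i\|\ge1/b$.
\item[c.] If $x$ is a $(\delta,\frac12)$-fixed point and $\|Fv-Fx\|\le\omega$ on
$B(x,\delta)$, then $\|x-Tx\|\le2\omega$. Otherwise every such $Fv$ would make an angle less
than $\pi/6$ with $Fx$. So for continuous mappings the notion controls the usual residual.
\end{enumerate}
\end{remark}

The next lemma takes the place of the Ishikawa step.

\begin{lemma}\label{walk}
Let $h>0$, $m\ge1$, $v_0=x$, and $v_{i+1}=v_i-hN_T(v_i)$ for $0\le i<m$. Suppose that $q$
satisfies $\ip{N_T(v_i)}{q-v_i}\le0$ for $0\le i<m$. Then $x$ is an $(r,r/(hm))$-fixed point
of $T$, where $r=2\|x-q\|+h\sqrt m$. In particular, $M(T)\subseteq\Fix^*(T)$.
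\end{lemma}
\begin{proof}
Expanding the square gives $\|v_{i+1}-q\|^2\le\|v_i-q\|^2+h^2$. Hence
$\|v_i-q\|\le\|x-q\|+h\sqrt m$ and $\|v_i-x\|\le r$ for $0\le i\le m$. The mean of
$N_T(v_0),\dots,N_T(v_{m-1})$ equals $(x-v_m)/(hm)$, so its norm is at most $r/(hm)$. For
$x\in M(T)$, take $q=x$ and $h=1/m$, and let $m\to\infty$.
\end{proof}

Consequently, if $T$ is quasi-pseudocontractive and regular, then
\begin{equation}\label{eq}
\Fix(T)=M(T)=\Fix^*(T),
\end{equation}
and this set is closed and convex.

\begin{lemma}\label{reg}
The mapping $T$ is regular in each of the following cases:
\begin{enumerate}
\item[a.] $T$ is demicontinuous;
\item[b.] $T$ is demicontractive and fixed-point closed;
\item[c.] $T$ is quasi-pseudocontractive, and $\Fix(T)$ is closed with nonempty interior;
\item[d.] $T$ is locally bounded, and $I-T$ is convexly demiclosed at zero.
\end{enumerate}
\end{lemma}
\begin{proof}
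Case d follows from Remark \ref{R}b. In the other cases let $F=I-T$ and $Fx\neq0$. We check
the hypothesis of Remark \ref{R}a.

a. Weakly convergent sequences are bounded, so $F$ is bounded near $x$. Also
$\ip{Fv}{Fx}\ge\frac12\|Fx\|^2$ for $v$ near $x$. Take $e=Fx$.

b. The norm $\|Fv\|$ is bounded away from $0$ near $x$, and \eqref{qp} gives
$\ip{N_T(v)}{v-p}\ge\frac{1-\beta}2\|Fv\|$ for $p\in\Fix(T)$.

c. Let $B(p,c)\subseteq\Fix(T)$ with $c>0$. Points $v$ near $x$ are not fixed. Applying
\eqref{qp} to the fixed point $p+cN_T(v)$ gives $\ip{N_T(v)}{v-p}\ge c$.
\end{proof}

\begin{lemma}\label{cd}
Let $T$ be bounded on bounded sets. Then $I-T$ is convexly demiclosed at zero in each of the
following cases:
\begin{enumerate}
\item[a.] $T$ is uniformly continuous on bounded sets, and $I-T$ is demiclosed at zero;
\item[b.] $T$ is demicontractive, and $I-T$ is demiclosed at zero;
\item[c.] $T$ is pseudocontractive and demicontinuous.
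\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=I-T$, $x_k\rightharpoonup x$ and $\delta_k\to0$, and let
$f_k=\sum_i\lambda_{ki}Fv_{ki}\to0$ be convex combinations with $v_{ki}\in B(x_k,\delta_k)$.
In case a, $f_k-Fx_k\to0$, so $Fx=0$. In general, for every $q\in H$,
\[
\sum_i\lambda_{ki}\ip{Fv_{ki}}{v_{ki}-q}=\ip{f_k}{x_k-q}+O(\delta_k)\to0.
\]
In case b, take $q\in\Fix(T)$. Then \eqref{qp} gives $\min_i\|Fv_{ki}\|\to0$, and the
minimizing points converge weakly to $x$, so $Fx=0$. In case c, the sum is at least
$\sum_i\lambda_{ki}\ip{Fq}{v_{ki}-q}$, so $\ip{Fq}{x-q}\le0$ for all $q$. Put $q=x-tFx$,
divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{lemma}[\cite{Op}]\label{opial}
Let $\emptyset\ne S\subseteq H$. If $\|z_n-p\|$ converges for every $p\in S$, and all weak
cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.
\end{lemma}

\begin{lemma}[cf.\ \cite{Xu}]\label{xu}
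Let real numbers satisfy $s_{k+1}\le(1-a_k)s_k+a_kb_k$, where $a_k\in[0,1]$ for large $k$,
$\sum a_k=\infty$ and $\limsup b_k\le0$. Then $\limsup s_k\le0$.
\end{lemma}
\begin{proof}
For $\eps>0$ and large $k$ we have $(s_{k+1}-\eps)_+\le(1-a_k)(s_k-\eps)_+$.
\end{proof}

\section{Main Results}
We work in $H_1\times H_2$, fix a point $u=(u_1,u_2)$, and write
\[
D(x,y)=D_1x-D_2y,\qquad F(x,y)=(x-T_1x,\ y-T_2y).
\]

\subsection{SEFPP With Prescribed Step Sizes}
Suppose that
\begin{enumerate}
\item[(A1)] $T_1,T_2$ are quasi-pseudocontractive and $\Gamma\ne\emptyset$.
\item[(A2)] $\sup_x\|T_jx\|/(1+\|x\|)<\infty$ for $j=1,2$.
\item[(A3)] $I-T_1$ and $I-T_2$ are convexly demiclosed at zero.
\item[(A4)] The errors $\xi_n=(\xi_n^1,\xi_n^2)$ all vanish. Alternatively, $H_1,H_2$ are
separable, $T_1,T_2$ are Borel, and the $\xi_n$ are random vectors such that, for some
$\sigma<\infty$,
\[
\mathbb E[\xi_n\mid\xi_0,\dots,\xi_{n-1}]=0,\qquad
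\mathbb E[\|\xi_n\|^2\mid\xi_0,\dots,\xi_{n-1}]\le\sigma^2 .
\]
\item[(A5)] \textbf{Algorithm:} From arbitrary $x_0,\bar x_0\in H_1$ and
$y_0,\bar y_0\in H_2$, let
\begin{equation}\label{al1}
\left\{\begin{aligned}
x_{n+1}&=x_n+\tau_n\big[T_1x_n+\xi_n^1+\bar x_n-2x_n\\
&\hspace{22mm}+D_1^*(D_2y_n-D_1x_n)+\theta_n(u_1-x_n)\big],\\
\bar x_{n+1}&=\bar x_n+\tau_n\big[x_n-\bar x_n+\theta_n(u_1-\bar x_n)\big],\\[1mm]
y_{n+1}&=y_n+\tau_n\big[T_2y_n+\xi_n^2+\bar y_n-2y_n\\
&\hspace{22mm}+D_2^*(D_1x_n-D_2y_n)+\theta_n(u_2-y_n)\big],\\
\bar y_{n+1}&=\bar y_n+\tau_n\big[y_n-\bar y_n+\theta_n(u_2-\bar y_n)\big],
\end{aligned}\right.
\end{equation}
where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$, $\sum\tau_n^2<\infty$, $\theta_n\in[0,1]$ and
$\theta_n\to0$.
\end{enumerate}

\begin{theorem}\label{T1}
Under (A1)--(A5) the set $\Gamma$ is closed and convex, and the following hold (almost
surely, if the errors are random).
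\begin{enumerate}
\item[(i)] If $\theta_n=0$ for all $n$, then $(x_n,y_n)$ converges weakly to a point of
$\Gamma$.
\item[(ii)] If $\theta_n>0$ for all $n$ and $\sum\tau_n\theta_n=\infty$, then $(x_n,y_n)$
converges strongly to $P_\Gamma u$.
\end{enumerate}
\end{theorem}

For every admissible $\{\tau_n\}$, the choice $\theta_n=1/(1+\sum_{i<n}\tau_i)$ satisfies
the conditions of (ii).

\begin{proof}
The first assertion follows from Lemma \ref{reg}d and \eqref{eq}. With $z_n=(x_n,y_n)$ and
$w_n=(\bar x_n,\bar y_n)$, the algorithm reads
\begin{align}
z_{n+1}&=z_n-\tau_n\big[Fz_n+D^*Dz_n+(z_n-w_n)+\theta_n(z_n-u)-\xi_n\big],\label{z}\\
w_{n+1}&=w_n-\tau_n\big[(w_n-z_n)+\theta_n(w_n-u)\big].\label{w}
\end{align}

\emph{Step 1: an energy inequality.} Fix $p\in\Gamma$ and put
\begin{align*}
E_n&=\|z_n-p\|^2+\|w_n-p\|^2, & d_n&=\|z_n-w_n\|^2+\|Dz_n\|^2,\\
\phi_n&=E_n-\ip{u-p}{z_n+w_n-2p}, & \pi_n&=\|z_{n+1}-z_n\|^2+\|w_{n+1}-w_n\|^2 .
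\end{align*}
We have $\ip{Fz_n}{z_n-p}\ge0$ and $\ip{D^*Dz_n}{z_n-p}=\|Dz_n\|^2$. Expanding $E_{n+1}$ by
\eqref{z} and \eqref{w} therefore gives
\begin{equation}\label{en}
E_{n+1}\le E_n-2\tau_nd_n-2\tau_n\theta_n\phi_n+\rho_n,\qquad
\rho_n=\pi_n+2\tau_n\ip{\xi_n}{z_n-p}.
\end{equation}
Since $\phi_n\ge\frac12E_n-\|u-p\|^2$, it follows that
\begin{equation}\label{en2}
E_{n+1}\le(1-\tau_n\theta_n)E_n+2\tau_n\theta_n\|u-p\|^2+\rho_n .
\end{equation}
By (A2), $\pi_n\le c\tau_n^2(1+E_n+\|\xi_n\|^2)$ for some constant $c$. Inductively each
$E_n$ is integrable. By \eqref{en2}, the numbers
$\mu_n=\max\{\mathbb EE_n,\,2\|u-p\|^2,\,1+\sigma^2\}$ satisfy
$\mu_{n+1}\le(1+2c\tau_n^2)\mu_n$, so they are bounded. (Without errors, omit the
expectations and take $\sigma=0$.)

Thus $\sum\mathbb E\pi_n<\infty$, and the martingale series $\sum\tau_n\xi_n$ and
$\sum\tau_n\ip{\xi_n}{z_n-p}$ are bounded in $L^2$. Almost surely, these two series and
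$\sum\pi_n$ converge. Fix such an outcome. Then $\sum\rho_n$ converges for every
$p\in\Gamma$, because $\sum\tau_n\xi_n$ does. Put $r_n=\sum_{i\ge n}\rho_i$, so that
$r_n\to0$, and $V_n=E_n+r_n$. Inequality \eqref{en} becomes
\begin{equation}\label{V}
V_{n+1}\le V_n-2\tau_nd_n-2\tau_n\theta_n\phi_n,
\end{equation}
and \eqref{en2} becomes
$V_{n+1}\le(1-\tau_n\theta_n)V_n+\tau_n\theta_n(2\|u-p\|^2+r_n)$. Hence $\{V_n\}$,
$\{z_n\}$, $\{w_n\}$, $\{\phi_n\}$ and $\{Fz_n\}$ are bounded.

\emph{Step 2: blocks with small dissipation.} Choose $0=n_0<n_1<\cdots$ so that the blocks
$I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfy $1\le\sum_{n\in I_k}\tau_n<2$. Put $c_k=w_{n_k}$ and
\[
\Delta_k=\sum_{n\in I_k}\tau_nd_n,\qquad
\omega_k=\max_{n_k\le n\le n_{k+1}}\max\{\|z_n-c_k\|,\|w_n-c_k\|\}.
\]
\emph{Claim: along any subsequence on which $\Delta_k\to0$, we have $\omega_k\to0$, and every
weak cluster point of $\{c_k\}$ lies in $\Gamma$.}

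All limits in this step are taken along that subsequence. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_{n\in I_k}\tau_n\|z_n-w_n\|\le\sqrt{2\Delta_k},\qquad
\sum_{n\in I_k}\tau_n\|Dz_n\|\le\sqrt{2\Delta_k}.
\end{equation}
So \eqref{w} and $\theta_n\to0$ give $\max_{n_k\le n\le n_{k+1}}\|w_n-c_k\|\to0$.

Let $t_n=\sum_{i<n}\tau_i$. By Step 1 there are a constant $\Lambda$ and numbers
$\eps_k\to0$ such that
\[
\|(z_n-w_n)-(z_l-w_l)\|\le\Lambda|t_n-t_l|+\eps_k,\qquad n,l\ge n_k .
\]
Fix $s\in(0,\frac12)$. Since $\tau_l\to0$, for large $k$ and every $n\in[n_k,n_{k+1}]$ the
indices $l\in I_k$ with $|t_l-t_n|\le s$ have total weight $\sum\tau_l\ge s/2$. One of them
therefore has $d_l\le2\Delta_k/s$, and
\[
\|z_n-w_n\|\le\sqrt{2\Delta_k/s}+\Lambda s+\eps_k .
\]
Letting $k\to\infty$ and then $s\to0$ proves $\omega_k\to0$. It follows that
$\|Dc_k\|\le\sqrt{\Delta_k}+\|D\|\omega_k\to0$.

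Now sum \eqref{z} over $I_k$:
\[
\sum_{n\in I_k}\tau_nFz_n=z_{n_k}-z_{n_{k+1}}
-\sum_{n\in I_k}\tau_n\big[D^*Dz_n+z_n-w_n+\theta_n(z_n-u)-\xi_n\big].
\]
The right side tends to $0$, by $\omega_k\to0$, \eqref{cs}, $\theta_n\to0$ and the
convergence of $\sum\tau_n\xi_n$. After division by $\sum_{n\in I_k}\tau_n\ge1$, the left side
is a convex combination of values of $F$ on $B(c_k,\omega_k)$. Applying (A3) to each component
shows that every weak cluster point of $\{c_k\}$ lies in $\Fix(T_1)\times\Fix(T_2)$. It also
lies in $\ker D$, and the claim is proved.

\emph{Step 3: proof of (i).} By \eqref{V}, $V_n$ converges for every $p\in\Gamma$, and
$\sum\Delta_k<\infty$. The claim applies to the whole sequence. Hence $z_n-w_n\to0$, and all
weak cluster points of $\{z_n\}$ lie in $\Gamma$. Since $2\|z_n-p\|^2-V_n\to0$,
Lemma \ref{opial} applies.

\emph{Step 4: proof of (ii).} Take $p=P_\Gamma u$ and $a_k=2\sum_{n\in I_k}\tau_n\theta_n$.
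Then $0<a_k\to0$ and $\sum a_k=\infty$. Summing \eqref{V} over $I_k$ gives
\[
V_{n_{k+1}}\le(1-a_k)V_{n_k}+a_kb_k,\qquad
b_k=V_{n_k}-\min_{n\in I_k}\phi_n-\frac{2\Delta_k}{a_k}.
\]
Suppose that $b_k\ge\eps>0$ along a subsequence. Then $\Delta_k=O(a_k)\to0$ along it. By the
claim, after a further extraction, $\omega_k\to0$ and $c_k\rightharpoonup\bar c\in\Gamma$.
Therefore
\[
b_k\le V_{n_k}-\min_{n\in I_k}\phi_n\longrightarrow2\ip{u-p}{\bar c-p}\le0,
\]
a contradiction. So $\limsup b_k\le0$, and Lemma \ref{xu} gives $\limsup V_{n_k}\le0$.
Finally, \eqref{V} gives $V_n\le V_{n_k}+O(a_k)$ for $n\in I_k$. Hence $E_n\to0$.
\end{proof}

\begin{cor}\label{C1}
Let $T_1,T_2$ be uniformly continuous and quasi-pseudocontractive, with $I-T_j$ demiclosed at
zero and $\Gamma\ne\emptyset$. Under (A4) and (A5), both conclusions of Theorem \ref{T1} hold.
In particular, they hold for the Lipschitz mappings of \cite{CWQ,MK}, with $L$ unknown and
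without semi-compactness.
\end{cor}
\begin{proof}
A uniformly continuous mapping on a Hilbert space satisfies (A2), and Lemma \ref{cd}a gives
(A3).
\end{proof}

\subsection{SEFPP Without Regularity Assumptions}
Suppose that
\begin{enumerate}
\item[(B1)] $T_j:H_j\to H_j$, $j=1,2$, are arbitrary mappings such that
\[
\Omega=\{(p,q)\in M(T_1)\times M(T_2):\ D_1p=D_2q\}\ne\emptyset .
\]
This follows from (A1), since then $\Gamma\subseteq\Omega$.
\item[(B2)] \textbf{Algorithm:} Fix integers $m_n\ge1$ and numbers $h_n>0$, and let
$C_0=H_1\times H_2$. For $n\ge0$, let
\begin{equation}\label{al2}
\left\{\begin{array}{l}
z_n=(x_n,y_n)=P_{C_n}u,\qquad v^1_{n,0}=x_n,\qquad v^2_{n,0}=y_n,\\[1mm]
v^j_{n,i+1}=v^j_{n,i}-h_nN_{T_j}(v^j_{n,i}),\qquad 0\le i<m_n,\ j=1,2,
\end{array}\right.
\end{equation}
and let $C_{n+1}$ consist of those $z=(z^1,z^2)\in C_n$ for which
\[
\ip{D^*Dz_n}{z}\le0,\qquad
\ip{N_{T_j}(v^j_{n,i})}{z^j-v^j_{n,i}}\le0\quad(0\le i<m_n,\ j=1,2).
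\]
\end{enumerate}
Each $C_n$ is a finite intersection of half-spaces, so $z_n$ is found by a finite-dimensional
quadratic program.

\begin{theorem}\label{T2}
Assume (B1) and (B2), with $m_n=n+1$ and $h_n=1/(n+1)$. Then $(x_n,y_n)$ converges strongly
to a point $z^*=(x^*,y^*)$ such that
\[
x^*\in\Fix^*(T_1),\qquad y^*\in\Fix^*(T_2),\qquad D_1x^*=D_2y^*,
\]
and $\ip{u-z^*}{p-z^*}\le0$ for all $p\in\Omega$. If $T_1,T_2$ are quasi-pseudocontractive and
regular, then $z^*=P_\Gamma u$.
\end{theorem}
\begin{proof}
At first let $m_n$ and $h_n$ be arbitrary. Points of $\Omega$ satisfy all the inequalities in
(B2). So $\Omega\subseteq C_n$, the algorithm is well defined, and
$\|z_n-u\|\le\dist(u,\Omega)$. For $l>n$ we have $z_l\in C_n$, whence
\[
\|z_l-z_n\|^2\le\|z_l-u\|^2-\|z_n-u\|^2 .
\]
Thus $\|z_n-u\|$ increases to a finite limit and $\{z_n\}$ is a Cauchy sequence. Call its limit
$z^*$. With $s_n=\|z_{n+1}-z_n\|$ we also get
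\begin{equation}\label{sum}
\sum_ns_n^2\le\dist(u,\Omega)^2 .
\end{equation}
The inequality $\ip{u-z_n}{p-z_n}\le0$, $p\in\Omega$, passes to the limit. Since
$\ip{Dz_n}{Dz_{n+1}}\le0$, we have $\|Dz_n\|^2\le\ip{Dz_n}{D(z_n-z_{n+1})}$, and so
\begin{equation}\label{Dz}
\|Dz_n\|\le\|D\|s_n .
\end{equation}
Hence $Dz^*=0$. Next apply Lemma \ref{walk} to each $T_j$, with $q$ the corresponding
component of $z_{n+1}$. It shows that $x_n$ and $y_n$ are
\begin{equation}\label{app}
\Big(r_n,\frac{r_n}{h_nm_n}\Big)\text{-fixed points of $T_1$ and $T_2$, respectively},\quad
r_n=2s_n+h_n\sqrt{m_n}.
\end{equation}

For the stated parameters, $h_nm_n=1$ and $r_n\to0$. Given $\delta,\eps>0$, for large $n$ we
have $r_n\le\eps$ and $B(x_n,r_n)\subseteq B(x^*,\delta)$. So $x^*\in\Fix^*(T_1)$, and
likewise $y^*\in\Fix^*(T_2)$. In the regular quasi-pseudocontractive case, \eqref{eq} gives
$z^*\in\Gamma=\Omega$, and the inequality for $z^*$ characterizes $P_\Gamma u$.
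\end{proof}

\begin{cor}\label{C2}
Assume (A1), and let each $T_j$ satisfy one of the four conditions of Lemma \ref{reg}. Then
the sequence in Theorem \ref{T2} converges strongly to $P_\Gamma u$.
\end{cor}

This covers all demicontinuous quasi-pseudocontractive mappings and the fixed-point closed
quasi-nonexpansive mappings of \cite{BCW}. It also covers mappings that are neither
demicontinuous nor demicontractive (Example \ref{E2}).

\subsection{Complexity and Optimality}
The bound below depends neither on the dimension nor on the mappings, except through the
distance to a solution.

\begin{theorem}\label{T3}
Assume (B1), let $R\ge\dist(u,\Omega)$, and let $\delta,\eps>0$. Run (B2) with
$m_n=m=\lceil4/\eps^2\rceil$ and $h_n=\delta/(2\sqrt m)$, and stop at the first $n$ with
$\|z_{n+1}-z_n\|\le\delta/4$. Then $x_n$ and $y_n$ are $(\delta,\eps)$-fixed points of $T_1$
and $T_2$, and $\|D_1x_n-D_2y_n\|\le\|D\|\delta/4$. Each $T_j$ has been evaluated at most
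\[
\Big(1+\frac{16R^2}{\delta^2}\Big)\Big\lceil\frac4{\eps^2}\Big\rceil\quad\text{times.}
\]
\end{theorem}
\begin{proof}
By \eqref{sum}, the algorithm stops with $n\le16R^2/\delta^2$. In \eqref{app} we then have
$r_n\le\delta$ and $r_n/(h_nm)\le2/\sqrt m\le\eps$. The bound on $Dz_n$ is \eqref{Dz}.
\end{proof}

For the converse results it suffices to consider one mapping, that is, $H_2=H_3=\{0\}$ and
$u=0$. An \emph{algorithm} learns about $T$ only by evaluating it. Its query points and outputs
are arbitrary functions of the earlier answers. For a \emph{randomized} algorithm they are
measurable functions of the earlier answers and a random seed.

\begin{theorem}\label{T4}
Let $0<\eps\le\frac12$ and $0<\delta\le R/7$. Consider a deterministic or randomized algorithm
on $\ell^2$ that makes fewer than
\[
\frac{R^2}{600\,\delta^2\eps^2}
\]
evaluations. There is a Borel quasi-pseudocontractive mapping $T$, with a unique fixed point
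$p$ and $\|p\|\le R$, such that with probability greater than $\frac12$ the output is not a
$(\delta,\eps)$-fixed point of $T$. Moreover, $T$ is semi-compact and $I-T$ is demiclosed at
zero.
\end{theorem}
\begin{proof}
Put $m=\lfloor1/(4\eps^2)\rfloor$, $J=\lfloor R^2/(37\delta^2)\rfloor$, $d=mJ$ and
$\kappa=\delta/\sqrt m$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have
$d\ge R^2/(592\delta^2\eps^2)$. Adding dummy queries, we may assume that the algorithm queries
$q_1,\dots,q_{d-1}$ and outputs $q_d$.

\emph{Step 1: the mapping.} Let $e_1,\dots,e_d$ be orthonormal vectors, to be chosen later.
Split the indices into blocks $I_j=\{(j-1)m+1,\dots,jm\}$, $1\le j\le J$. For $v\in\ell^2$
write $t_i=\ip v{e_i}$, $s_j=t_{jm}$ and $s_0=4\delta$, and define $g(v)\in\mathbb R^J$ by
\[
g_j(v)=\min\{2\delta,\ (s_{j-1}-2\delta)_+,\ (6\delta-s_j)_+\}.
\]
Let $i_j(v)$ be the least $i\in I_j\setminus\{jm\}$ with $t_i<\kappa$, and let $i_j(v)=jm$ if
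there is none. Let $p=\sum p_ie_i$, where $p_i=6\delta$ if $m$ divides $i$ and $p_i=\kappa$
otherwise. Then $\|p\|^2\le37J\delta^2\le R^2$ and $g(p)=0$. Define $T=I-G$, where $Gp=0$ and
\begin{equation}\label{hard}
Gv=\begin{cases}
-\|g(v)\|^{-1}\sum_jg_j(v)\,e_{i_j(v)},& g(v)\ne0,\\
(v-p)/\|v-p\|,& g(v)=0,\ v\ne p.
\end{cases}
\end{equation}
We have $\|Gv\|=1$ for $v\ne p$. So $\Fix(T)=\{p\}$, $N_T=G$, and demiclosedness and
semi-compactness are immediate. If $g_j(v)>0$, then $t_i<p_i$ for $i=i_j(v)$. Hence
$\ip{Gv}{v-p}\ge0$ for all $v$, and $T$ is quasi-pseudocontractive.

\emph{Step 2: no point $x$ with $\ip x{e_d}<\kappa$ is a $(\delta,\eps)$-fixed point.} For
such a point $s_J<\kappa\le\delta$. The least $j\ge1$ with $s_j\le4\delta$ has
$s_{j-1}\ge4\delta$, so $g_j(x)=2\delta$. Thus $\|g(x)\|\ge2\delta$. Each $g_j$ changes by at
most the larger of the changes in $s_{j-1}$ and $s_j$. So for $v\in B(x,\delta)$,
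\[
\|g(v)-g(x)\|\le\sqrt2\,\delta\le\|g(x)\|/\sqrt2 .
\]
Therefore $g(v)\neq0$, and the angle between $g(v)$ and $g(x)$ is at most $\pi/4$. The vector
$e=-\|g(x)\|^{-1}\sum_jg_j(x)\sum_{i\in I_j}e_i$ has norm $\sqrt m$, and
\[
\ip{Gv}{e}=\frac{\ip{g(v)}{g(x)}}{\|g(v)\|\,\|g(x)\|}\ge\frac1{\sqrt2},
\qquad v\in B(x,\delta).
\]
So every vector in $\conv G(B(x,\delta))$ has norm at least $1/\sqrt{2m}>\eps$.

\emph{Step 3: a query reveals at most one new direction.} Let $1\le k\le d$, and suppose that
$t_i<\kappa$ for $k\le i\le d$. Then $g(v)\ne0$ by Step 2. Replacing $t_k,\dots,t_d$ by $0$
changes neither $g(v)$ nor the indices $i_j(v)$. If $g_j(v)>0$, then $j=1$ or
$s_{j-1}>2\delta$, so $(j-1)m<k$. In that case $i_j(v)\le k$: either $jm\le k$, or
$k\in I_j\setminus\{jm\}$ and $t_k<\kappa$.

For arbitrary $v$, let $G_kv$ be given by the first line of \eqref{hard}, computed from the
coordinates $(t_1,\dots,t_{k-1},0,\dots,0)$. By the last paragraph, $G_k$ depends only on
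$e_1,\dots,e_k$, and $Gv=G_kv$ whenever $t_i<\kappa$ for all $i\ge k$.

\emph{Step 4: choice of the directions.} Simulate the algorithm, answering its $k$th query by
$q_k-G_kq_k$. In this simulation the random points $q_1,\dots,q_k$ are defined once
$e_1,\dots,e_{k-1}$ have been chosen. Their coordinates in the standard basis of $\ell^2$ tend
to zero for every seed, hence in probability. So we can take for $e_k$ an unused standard basis
vector with
\[
\mathbb P\Big(\max_{l\le k}\ip{q_l}{e_k}\ge\kappa\Big)<\frac1{2d}.
\]
With probability greater than $\frac12$ we have $\ip{q_l}{e_k}<\kappa$ for all
$l\le k\le d$. On this event, Step 3 shows that the simulation coincides with the run on $T$,
and Step 2 applies to the output $q_d$.
\end{proof}

The optimal number of evaluations is thus of order $R^2\delta^{-2}\eps^{-2}$. Our last theorem
shows that (A3) cannot be weakened to demiclosedness in Theorem \ref{T1}, and that $\Fix^*$
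cannot be replaced by $\Fix$ in Theorem \ref{T2}, whatever deterministic algorithm is used.

\begin{theorem}\label{T5}
For every deterministic algorithm that outputs a sequence in $\mathbb R^2$, there is a
semi-compact quasi-pseudocontractive mapping $T$, with $I-T$ bounded and demiclosed at zero,
for which the sequence does not converge to a fixed point.
\end{theorem}
\begin{proof}
For $a,b\in\mathbb R$ put
\[
T_{a,b}(s,t)=\begin{cases}(s-\sgn(s-a),\ t),&s\ne a,\\(s,\ t-\sgn(t-b)),&s=a,\end{cases}
\]
with $\sgn0=0$. The only fixed point is $(a,b)$, inequality \eqref{qp} holds with $\beta=1$,
and the residual has norm $1$ elsewhere. So $T_{a,b}$ has the stated properties.

As long as no query lies on the line $s=a$, each answer is determined by the query and one
sign. Only countably many queries arise from finite sequences of signs. Choose $a$ different
from all their first coordinates. By induction no query meets the line, so the runs on
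$T_{a,0}$ and $T_{a,1}$ coincide. Their common output cannot converge to both $(a,0)$ and
$(a,1)$.
\end{proof}

\section{Applications}
Since continuity is not required, the projections and resolvents used in the applications of
\cite{MK} can be replaced by separating vectors and operator values. In this section
$(x_n,y_n)$ is the sequence of Theorem \ref{T2}, and $K_j\subseteq H_j$ are closed convex sets
with nonempty interior. For $x\notin K_j$, let $\nu_j(x)$ be any nonzero vector with
$\ip{\nu_j(x)}{x-q}\ge0$ for all $q\in K_j$.

\subsection{Application to SFP}
Take $H_3=H_2$ and $D_2=I$. Put $T_jx=x$ on $K_j$ and $T_jx=x-\nu_j(x)$ elsewhere.

\begin{theorem}
If \eqref{sfp} has a solution, then $x_n$ converges strongly to a solution.
\end{theorem}
\begin{proof}
Each $T_j$ is quasi-pseudocontractive with $\Fix(T_j)=K_j$. Apply Corollary \ref{C2} with
Lemma \ref{reg}c.
\end{proof}

\subsection{Application to the Split Variational Inequality Problem (SVIP)}
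Let $A_j:K_j\to H_j$ be demicontinuous, and let $VI(K_j,A_j)$ be the set of $x\in K_j$ with
$\ip{A_jx}{q-x}\ge0$ for all $q\in K_j$. Put $T_jx=x-A_jx$ on $K_j$ and $T_jx=x-\nu_j(x)$
elsewhere. No monotonicity is assumed.

\begin{theorem}
Suppose that some $p_j\in K_j$ satisfy $D_1p_1=D_2p_2$ and $\ip{A_jx}{x-p_j}\ge0$ for all
$x\in K_j$. Then $(x_n,y_n)$ converges strongly to a point
$(x^*,y^*)\in VI(K_1,A_1)\times VI(K_2,A_2)$ with $D_1x^*=D_2y^*$.
\end{theorem}
\begin{proof}
We have $(p_1,p_2)\in\Omega$, so it suffices to show that
$\Fix^*(T_j)\subseteq VI(K_j,A_j)$. Drop the index, and let $x\notin VI(K,A)$. Choose a ball
$B(q,c)\subseteq K$ with $c>0$. If $x\in K$, choose it so that $\ip{Ax}{x-q}>0$; this is
possible because the interior of $K$ is dense in $K$.

For $v\notin K$ we have $\ip{N_T(v)}{v-q}\ge c$, so $\ip{N_T(v)}{x-q}\ge c/2$ when $v$ is near
$x$. Points $v\in K$ arbitrarily near $x$ occur only if $x\in K$. For them, demicontinuity
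shows that $Av$ is bounded and that $\ip{Av}{x-q}$ is bounded below by a positive number.
Remark \ref{R}a with $e=x-q$ gives $x\notin\Fix^*(T)$.
\end{proof}

\subsection{Application to the Split Minimization Problem}
Let $f_j:H_j\to\mathbb R$ be continuous. Suppose that for each $x$ we are given a vector
$g_j(x)$, nonzero unless $x$ minimizes $f_j$, such that $\ip{g_j(x)}{x-q}\ge0$ whenever
$f_j(q)\le f_j(x)$. Any subgradient of a convex function qualifies, and so does the gradient
of a pseudoconvex function. Put $T_j=I-g_j$.

\begin{theorem}
If some pair of minimizers of $f_1$ and $f_2$ satisfies $D_1x=D_2y$, then $(x_n,y_n)$
converges strongly to the pair of this kind nearest to $u$.
\end{theorem}
\begin{proof}
Minimizers of $f_j$ lie in $M(T_j)\subseteq\Fix^*(T_j)$. Conversely, suppose that
$f_j(q)<f_j(x)$. By continuity there is $c>0$ such that $f_j<f_j(v)$ on $B(q,c)$ for all $v$
near $x$. Then $\ip{N_{T_j}(v)}{v-q}\ge c$, so $x\notin\Fix^*(T_j)$. Thus $M(T_j)$ and
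$\Fix^*(T_j)$ both equal the set of minimizers, and Theorem \ref{T2} gives $z^*=P_\Omega u$.
\end{proof}

\section{Examples}
In both examples $H_1=H_2=H_3=H$, $D_1=D_2=I$ and $T_1=T_2=T$. The computations are exact.

\begin{example}\label{E1}
Let $H=\mathbb R$ and $Tx=x-\sgn(x)\sqrt{|x|}$. This is a uniformly continuous
pseudocontraction, and $\Gamma=\{(0,0)\}$. Given any $\eta,\zeta\in(0,1)$, let
$x_0=y_0=\zeta^2/(1+\zeta^2)^2$. Then $\zeta\sqrt{x_0}=(1+\zeta^2)x_0$, so
\[
(1-\zeta)x_0+\zeta Tx_0=-\zeta^2x_0,\qquad T(-\zeta^2x_0)=x_0 .
\]
Hence $U_jx_0=x_0$, and \eqref{mk} stays at $(x_0,y_0)\notin\Gamma$ for all choices of
$\alpha_n$ and $\tau_n$. For $\zeta=1/3$, this point is $(0.09,0.09)$. By
Corollary \ref{C1}, the iteration \eqref{al1} converges to $(0,0)$ from every starting point,
in both cases of Theorem \ref{T1}.
\end{example}

\begin{example}\label{E2}
Let $S\ne0$ be a bounded linear operator with $S^*=-S$, let $c:H\to[1,2]$ be any function, and
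put $Tx=x-c(x)Sx$. Then $\Fix(T)=\ker S$ and $\ip{x-Tx}{x-p}=0$ for $p\in\ker S$. So $T$ is
quasi-pseudocontractive but not demicontractive. If $c$ takes each of the values $1$ and $2$ on
a dense set, then demicontinuity fails at every non-fixed point. If $S$ is compact and
$\dim H=\infty$, then $T$ is not semi-compact.

Every vector in $\conv\,(I-T)(B(x,\delta))$ has norm at least $\|Sx\|-2\|S\|\delta$. Hence
(A1)--(A3) hold, and Theorems \ref{T1}(ii) and \ref{T2} both give strong convergence to
$P_\Gamma u$.

The auxiliary variables in Theorem \ref{T1}(i) cannot be omitted. Let $S$ be the rotation of
$\mathbb R^2$ by $\pi/2$, and let $x_0=y_0\ne0$ and $\xi_n=0$. Without the terms
$\bar x_n-x_n$ and $\bar y_n-y_n$, we would get
$\|x_{n+1}\|^2=(1+\tau_n^2c(x_n)^2)\|x_n\|^2$.
\end{example}

\section{Conclusion}
Continuity is not needed to solve the SEFPP for quasi-pseudocontractive mappings. Averaging
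residuals over nearby points can replace the Ishikawa step, and closedness conditions on
these averages can replace the Lipschitz hypothesis. With the step sizes of \cite{MK}, this
gives strong convergence without semi-compactness, operator norms or Lipschitz constants. With
projections, it gives strong convergence to a generalized solution for every consistent
problem, and the optimal evaluation complexity.

The projection method stores all its half-spaces, and our bounds count evaluations of the
mappings, not the cost of the quadratic programs. We do not know whether some method with
prescribed coefficients converges for all Lipschitz quasi-pseudocontractive mappings without a
demiclosedness assumption.

\end{document}
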